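# THE KNOWLEDGE GRADIENT FOR CONTINUOUS PARAMETERS WITH MIDPOINT SEARCH AND PARAMETER ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scott, Frazier, and Powell showed that the knowledge gradient for continuous parameters drives the posterior variance to zero, assuming fixed parameters, bounded posterior means, nondegenerate posterior correlations, and exact maximization of the criterion. We analyze the policy without these assumptions. On a compact convex domain with a full-dimensional initial design, we ask only that each sampling decision be as good as the midpoints of earlier ones. For an objective drawn from a known squared exponential prior, the variance then vanishes uniformly and the opportunity cost tends to zero almost surely. For a class of stationary priors with radially decreasing spectral density, this guarantee holds for all such designs exactly when a logarithmic integral diverges. When a correctly specified squared exponential model is refitted by maximum likelihood over a compact set after every observation, the fitted variance exceeds any given level at only $N^{o(1)}$ of the first $N$ iterations. On an interval, the fitted variance vanishes for every smooth objective and all estimates confined to a compact set. The results with estimated parameters concern the variance only.

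**Key words.** Bayesian Global Optimization, Gaussian Process Regression, Knowledge Gradient, Multistart Search, Maximum Likelihood

**AMS subject classifications.** 62L05, 60G15, 90C26

## 1. Introduction.

Suppose that a function of several continuous variables can be observed only through costly and noisy experiments, which we choose one at a time in order to locate its maximum. We would like to know that the procedure we actually run, with its computational shortcuts, cannot stop learning too early.

The knowledge gradient for continuous parameters (KGCP) of Scott, Frazier, and Powell [11] is a standard policy for this task. Their main result [11, Corollary 5.7] states that, under a squared exponential Gaussian process prior, the posterior variance tends to zero at every point. It has four hypotheses:

- (A1) The model parameters are fixed and the noise variance is constant.
- (A2) Differences of posterior means remain bounded.
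- (A3) Posterior correlations stay away from $\pm1$.
- (A4) The KGCP is maximized exactly.

Hypotheses (A2) and (A3) concern the trajectory of the policy and are not verified in [11]. The algorithm implemented there violates the other two. It refits its parameters after each observation, and it replaces exact maximization by gradient ascent started from the sampled points and their pairwise midpoints. Whether the policy finds the maximum is left open.

The midpoints never leave the convex hull of the samples, and they are not known to fill it, since the policy generates them itself. Our key observation is that the uncertainty must nevertheless disappear on a convex set containing the samples. For a sufficiently smooth prior, it then disappears everywhere.

We obtain four results. Whenever midpoints are used, the domain is convex and the initial design contains $p+1$ affinely independent points. (1) For a known squared exponential prior, the midpoint search makes the posterior variance, the error of the posterior mean, and the opportunity cost vanish almost surely. This needs none of (A2)–(A4) and allows unequal noise variances. Under (A4), the same holds for every Gaussian prior with continuous paths. (2) Within a class containing the squared exponential, rational quadratic, and Matérn covariances, we characterize those for which the midpoint search has this guarantee. (3) If a correctly specified squared exponential model is refitted by maximum likelihood over a compact set, the fitted variance is uniformly small at all but $N^{o(1)}$ of the first $N$ iterations. (4) On an interval, there are no exceptional iterations, the estimates may vary arbitrarily in a compact set, and the objective may be any $C^\infty$ function. All four results also hold for the exact knowledge gradient.

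Section 2 discusses earlier work, and Section 3 sets up the model and the search. Section 4 bounds the KGCP in terms of the posterior variance. Section 5 proves (1) and (2), and Section 6 proves (3) and (4). Two technical lemmas are proved in the appendix.

## 2. Literature Review.

Three lines of work bear on our problem: consistency of the knowledge gradient, inexact maximization of sampling criteria, and sequential parameter estimation.

[4] proves consistency of the knowledge gradient for finitely many correlated alternatives. On a continuum, [2] proves consistency of the exact knowledge gradient for any known Gaussian prior with continuous paths, provided the criterion is maximized over the whole domain up to a vanishing error (see also [15]). That paper explicitly excludes the KGCP. We borrow its use of martingale convergence for the posterior mean. [14] reviews the current guarantees for one-step lookahead policies.

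Starting local searches between sampled points goes back at least to [6]. [5] and [18] construct candidates from the geometry of the design and evaluate them empirically. [8] compares local and global maximizers of a criterion. [7] bounds the regret of upper confidence bound and Thompson sampling policies when the search is nearly global or uses growing random grids. We know of no earlier consistency theorem for the knowledge gradient whose search relies only on starting points generated by the design. The connection between spectral decay and vanishing variance at unsampled points appears in [16] and [19].

[3] shows that standard parameter estimates can prevent noise-free expected improvement from converging. The closest work to Section 6.1 is [17], which treats an exactly maximized upper confidence bound policy with Matérn parameters estimated by maximum likelihood and known noise variance. It bounds the fitted mean by $o(\sqrt{\log n})$ through a likelihood ratio, as we do. The analysis there uses the uniform comparability of Matérn spectral densities. This fails for squared exponential covariances with different length scales, so we need a different argument, which also covers an estimated noise variance and prior mean. We draw on the mixture martingale of [1] and, in Section 6.2, on the least squares analysis of [10].

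## 3. The Model.

We seek the maximum of a continuous function $\mu$ on a compact set $\mathcal X\subset\mathbb R^p$. At iteration $n$ we choose $x^n\in\mathcal X$ and observe $\hat y^{n+1}=\mu(x^n)+\varepsilon^{n+1}$. The decision $x^n$ is measurable with respect to $\mathcal F^n$, the $\sigma$-algebra generated by the first $n$ observations and any independent randomization used by the algorithm.

Except in Section 6.2, $\mu$ is a Gaussian process with continuous paths, mean $\mu^0$, and covariance $k$. The noise $\varepsilon^{n+1}$ is $\sqrt{\lambda(x^n)}$ times an independent standard normal variable, where $\lambda$ is positive and continuous. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$. Positive constants $c,C$ may change from line to line.

### 3.1. Covariance Structure.

Let $H$ be the reproducing kernel Hilbert space of $k$. If $k(x,x')=\int e^{i\omega\cdot(x-x')}\rho(\omega)\,d\omega$ with $\rho>0$, then $H$ consists of the functions on $\mathbb R^p$ given by

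$$h(x)=\int e^{i\omega\cdot x}\hat h(\omega)\,d\omega,\qquad \|h\|^2=\int|\hat h|^2/\rho<\infty. \tag{3.1}$$

We call $k$ *monotone* if $\rho(\omega)=\varrho(|D\omega|)$ for an invertible matrix $D$ and a positive nonincreasing $\varrho$, and if $\int|\omega|^s\rho<\infty$ for some $s>0$. Put $T_b(x)=(x+b)/2$. For a monotone covariance, $\rho(2\omega)\le\rho(\omega)$, so a change of variables in (3.1) gives

$$\|h\circ T_b\|^2\le2^p\|h\|^2. \tag{3.2}$$

Our main example is the squared exponential covariance, for which

$$k(x,x')=\beta e^{-\sum_i\alpha_i(x_i-x_i')^2},\qquad \rho(\omega)=\beta\prod_i(4\pi\alpha_i)^{-1/2}e^{-\omega_i^2/(4\alpha_i)}. \tag{3.3}$$

Its space $H$ consists of analytic functions and has the orthonormal basis [13]

$$e_j(x)=\sqrt{\beta(2\alpha)^j/j!}\;x^je^{-\sum_i\alpha_ix_i^2},\qquad j\in\{0,1,\dots\}^p. \tag{3.4}$$

### 3.2. Updating Equations.

Define $K=[k(x^i,x^j)]_{i,j<n}$, $S=K+\mathrm{diag}(\lambda(x^i))$, $\mathbf k(x)=[k(x^i,x)]_{i<n}$, and $w(x)=S^{-1}\mathbf k(x)$. The posterior mean and covariance are

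$$\mu^n(x)=\mu^0(x)+\sum_{i<n}w_i(x)\big(\hat y^{i+1}-\mu^0(x^i)\big),\qquad \Sigma^n(z,x)=k(z,x)-\mathbf k(z)^Tw(x).$$

Write $v^n(x)=\Sigma^n(x,x)$. Since $v^n\ge0$, we have $w(x)^TSw(x)\le k(x,x)$. The following description of the variance is standard.

**LEMMA 3.1.** *Let $\|h\|_n^2=\|h\|^2+\sum_{i<n}h(x^i)^2/\lambda(x^i)$. Then $\Sigma^n$ is the reproducing kernel of $(H,\|\cdot\|_n)$, and*

$$v^n(x)=\max\{h(x)^2:\|h\|_n\le1\}.$$

*Proof:* The function $r=\Sigma^n(\cdot,x)$ satisfies $r(x^i)=\lambda(x^i)w_i(x)$ and $\langle h,r\rangle=h(x)-\sum_iw_i(x)h(x^i)$. Hence $\langle h,r\rangle_n=h(x)$. The formula follows from the Cauchy–Schwarz inequality. □

### 3.3. The Policy and the Search.

Let $Z$ be standard normal, $B=\{x^0,\dots,x^{n-1},x\}$, and $\sigma(z)=\Sigma^n(z,x)/\sqrt{\lambda(x)+v^n(x)}$. The KGCP at $x$ is

$$\nu^n(x)=\mathbb E_Z\max_{z\in B}\big(\mu^n(z)+\sigma(z)Z\big)-\max_{z\in B}\mu^n(z). \tag{3.5}$$

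Our proofs apply unchanged to any larger closed set $B\subset\mathcal X$. The choice $B=\mathcal X$ gives the exact knowledge gradient.

We suppose that, after an initial design, the decisions satisfy

$$\nu^n(x^n)\ge\kappa\sup_{x\in M^n}\nu^n(x) \tag{3.6}$$

for a constant $\kappa\in(0,1]$ and sets $M^n\subset\mathcal X$ of one of two kinds.

- *Global search:* $M^n=\mathcal X$. With $\kappa=1$ this is (A4).
- *Midpoint search:* $\mathcal X$ is convex, the initial design contains $p+1$ affinely independent points, and $M^n=\{(x^i+x^j)/2:0\le i\le j<n\}$.

The multistart method of [11, Section 4.4] satisfies (3.6) with the midpoint sets whenever it returns the best point it has evaluated. Nothing is required of its ascent steps.

The opportunity cost is $OC^n=\max\mu-\mu(\hat x^n)$, where $\hat x^n$ maximizes $\mu^n$ over $\mathcal X$.

## 4. Bounds on the Knowledge Gradient.

This section is deterministic and covers two cases. In the first, $\mu^n$, $v^n$, and $\nu^n$ are computed from a fixed model. In the second, they are computed from a squared exponential model with constant mean and noise variance. Its parameter $\theta=(\alpha,\beta,\lambda,\mu^0)$ takes the value $\theta^n$ at iteration $n$, and $\theta^n$ lies in a compact set $\Theta\subset(0,\infty)^{p+2}\times\mathbb R$.

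In the second case, fix a compact box $\Theta^+\subset(0,\infty)^{p+2}\times\mathbb R$ with $\Theta$ in its interior. Let $\bar\alpha_i$ and $\bar\lambda$ be the largest values of $\alpha_i$ and $\lambda$ on $\Theta^+$. Choose $\bar\beta$ so large that the resulting spectral density dominates that of every $\theta\in\Theta^+$. Bars will refer to this fixed model. By (3.1) and Lemma 3.1, $v^n\le\bar v^n$.

In the first case, set $\bar v^n=v^n$, and let $\bar\beta$ and $\bar\lambda$ bound the prior and noise variances.

**LEMMA 4.1.** *For every sequence of decisions, $v^n(x^n)\to0$ and $v^n(x^{n-1})\to0$.*

*Proof:* Since $\bar v^n$ decreases with $n$, it suffices to show that $\bar v^n(x^n)\to0$. Fix $\epsilon>0$. By uniform continuity of the covariance, we can divide $\mathcal X$ into finitely many cells on which every $h$ with $\|h\|\le1$ oscillates by at most $\epsilon$. For all but finitely many $n$, the cell of $x^n$ contains at least $\bar\lambda/\epsilon^2$ earlier decisions. If $\|h\|_n\le1$, then $|h|\le\epsilon$ at one of them, so $|h(x^n)|\le2\epsilon$. Lemma 3.1 completes the proof. □

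For a fixed squared exponential model we also have the information bound of [12, Lemma 5.3 and Theorem 5], which holds uniformly over designs:

$$c\sum_{i<n}\bar v^i(x^i)\le\log\det(I+\bar K/\bar\lambda)=O\big((\log n)^{p+1}\big). \tag{4.1}$$

The upper bound below is [11, (5.1)]. The lower bound refines the two-point comparison in [11, Theorem 5.6]. Using $x^{n-1}$ as a third point makes (A3) unnecessary.

**PROPOSITION 4.2.** *We have $\nu^n(x)\le C\sqrt{v^n(x)}$. For each $\delta>0$ there are $c_\delta,C_\delta>0$ such that, for all large $n$ and all $x$,*

$$v^n(x)\ge\delta\quad\Longrightarrow\quad\nu^n(x)\ge c_\delta\exp(-C_\delta\|\mu^n\|_\infty^2).$$

*Proof:* The upper bound follows from $\nu^n(x)\le\max_B|\sigma|\cdot\mathbb E|Z|$ and $|\Sigma^n(z,x)|^2\le\bar\beta v^n(x)$.

For the lower bound, let $z^\star$ maximize $\mu^n$ on $B$. Keeping only $z^\star$ and one other point $z\in B$ in (3.5) gives

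$$\nu^n(x)\ge\mathbb E\big(|\sigma(z)-\sigma(z^\star)|Z-2\|\mu^n\|_\infty\big)^+.$$

For large $n$, Lemma 4.1 gives $v^n(x^{n-1})\le\delta/4$. If $v^n(x)\ge\delta$, then $\Sigma^n(x^{n-1},x)\le v^n(x)/2$, and therefore

$$\sigma(x)-\sigma(x^{n-1})\ge2s,\qquad s=\frac{\delta}{4\sqrt{\bar\lambda+\bar\beta}}.$$

One of $z=x$ and $z=x^{n-1}$ thus has $|\sigma(z)-\sigma(z^\star)|\ge s$. With $\phi$ the standard normal density, it follows that

$$\nu^n(x)\ge s\,\mathbb P\big(Z\ge1+2\|\mu^n\|_\infty/s\big)\ge s\,\phi\big(2+2\|\mu^n\|_\infty/s\big).\qquad\square$$

Call an infinite set of iterations *quiet* if $\nu^n(x^n)\exp(C\|\mu^n\|_\infty^2)\to0$ along it for every $C$. Combining (3.6), Lemma 4.1, and Proposition 4.2 gives the following.

**COROLLARY 4.3.** *Along any quiet set, $\sup_{M^n}v^n\to0$. If $\|\mu^n\|_\infty$ is bounded, the set of all iterations is quiet.*

## 5. Convergence.

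Corollary 4.3 controls the variance at the starting points of the search. We now pass from these points to their convex hull, and from the hull to the whole domain. Let $A=\{x^0,x^1,\dots\}$ and $M=\{(a+a')/2:a,a'\in A\}$. The theorems of this section use one assumption.

**ASSUMPTION 5.0.1.** *The policy uses the true $\mu^0$, $k$, and $\lambda$.*

The first step rests on the symmetry $T_a(b)=T_b(a)$.

**PROPOSITION 5.1.** *Let $\mathcal V$ be a set of continuous functions on $\mathbb R^p$, each vanishing on $M$. Suppose that, for all $h\in\mathcal V$ and $b\in\mathbb R^p$,*

$$h\circ T_b=0\text{ on }A\quad\Longrightarrow\quad h\circ T_b\in\mathcal V. \tag{5.1}$$

*Then every $h\in\mathcal V$ vanishes on the closed convex hull of $A$.*

*Proof:* Let $F$ be the set of common zeros of $\mathcal V$. It is closed and contains $A$. Fix $h\in\mathcal V$.

For $a\in A$, the function $h\circ T_a$ vanishes on $A$, because $h$ vanishes on $M$. By (5.1), it belongs to $\mathcal V$.

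Now let $b\in F$. For each $a\in A$ we have $(h\circ T_b)(a)=(h\circ T_a)(b)=0$. A second use of (5.1) gives $h\circ T_b\in\mathcal V$. Hence $h((b+b')/2)=0$ for every $b'\in F$.

Thus $F$ contains the midpoint of any two of its points. Being closed, it is convex. □

For a monotone covariance, the second step depends on the condition

$$\int_1^\infty\frac{\log\varrho(r)}{r^2}\,dr=-\infty. \tag{5.2}$$

It holds for the squared exponential and rational quadratic covariances, whose spectral densities decay at least exponentially. It fails for every Matérn covariance. We use two classical theorems, due to Levinson and to Paley and Wiener [9, Chapters VII and IV].

- (L1) Suppose that a finite complex measure $m$ on $\mathbb R$ satisfies $\int_1^\infty r^{-2}\log|m|(\{|t|>r\})\,dr=-\infty$. If its Fourier transform vanishes on an interval of positive length, then $m=0$.
- (L2) Suppose that $W\ge1$ is even and nondecreasing on $[0,\infty)$, with $\int_1^\infty r^{-2}\log W(r)\,dr<\infty$. Then for each $a>0$ there is a nonzero entire function $\varphi$ of exponential type at most $a$ such that $W\varphi$ is bounded on $\mathbb R$.

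**PROPOSITION 5.2.** *Let $k$ be monotone. If (5.2) holds, no nonzero $h\in H$ vanishes on a nonempty open set. If it fails, then for every point $z$ and neighborhood $U$ of $z$ there is an $h\in H$ supported in $U$ with $h(z)\ne0$.*

*Proof:* After a linear change of variables, $D=I$. Monotonicity and the moment condition give $\varrho(r)\le Cr^{-p-s}$. So for a small $\tau>0$ and all $r\ge1$,

$$\int_{|\omega|>r}|\hat h|\le\|h\|\Big(\varrho(r)^\tau\int_{|\omega|>1}\rho^{1-\tau}\Big)^{1/2}\le C\|h\|\varrho(r)^{\tau/2}.$$

The restriction of $h$ to any line is the Fourier transform of a measure whose tails obey this bound. Under (5.2), we apply (L1) to every line through a point of the open set and obtain $h=0$.

If (5.2) fails, apply (L2) with $W(t)=(1+t^2)\max\{1,1/\varrho(1+\sqrt p\,|t|)\}$, and put $\hat h(\omega)=\prod_i\varphi(\omega_i)$. Then $|\hat h(\omega)|\le C/W(\max_i|\omega_i|)\le C\rho(\omega)$, so $\|h\|<\infty$. By the Paley–Wiener theorem, $h$ is nonzero and supported in $[-a,a]^p$. Take $a$ small and translate the real or imaginary part of $h$. □

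We can now prove the main theorem.

**THEOREM 5.3.** *Let Assumption 5.0.1 hold, and suppose that either*

*(a) the search is global, or*

*(b) the search is a midpoint search and $k$ is monotone, with (5.2) holding or the convex hull of the initial design equal to $\mathcal X$.*

*Then, almost surely and in expectation,*

$$\|v^n\|_\infty\to0,\qquad\|\mu^n-\mu\|_\infty\to0,\qquad OC^n\to0.$$

*In particular, this holds for the squared exponential covariance under either search.*

*Proof:* Since $\mathbb E\|\mu\|_\infty<\infty$, the martingale $\mu^n=\mathbb E[\mu\mid\mathcal F^n]$ converges in the supremum norm, almost surely and in $L^1$. It is therefore bounded almost surely, and Corollary 4.3 gives $\sup_{M^n}v^n\to0$. In case (a), this is the first conclusion.

In case (b), we have $v^n(u)\to0$ for each $u\in M$. Let $\mathcal V=\{h\in H:h=0\text{ on }M\}$. If $g\in H$ vanishes on $A$, then $\|g\|_n=\|g\|$ for all $n$, and Lemma 3.1 gives

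$$g(u)^2\le\|g\|^2v^n(u)\to0,\qquad u\in M. \tag{5.3}$$

So $g\in\mathcal V$. Together with (3.2), this verifies (5.1). The convex hull of $A$ has nonempty interior, so Propositions 5.1 and 5.2 show that every member of $\mathcal V$ vanishes on $\mathcal X$.

Suppose that $v^n(z)\ge\delta>0$ for some $z\in\mathcal X$ and all $n$. Choose $h_n$ with $\|h_n\|_n\le1$ and $h_n(z)\ge\sqrt\delta$. A subsequence converges weakly in $H$, and hence pointwise, to some $h$ with $h(z)\ge\sqrt\delta$. But $h_n(u)^2\le v^n(u)\to0$ on $M$, so $h\in\mathcal V$, a contradiction. Thus $v^n$ decreases to zero pointwise, and Dini's theorem makes the convergence uniform. Convergence in expectation follows by boundedness.

Finally, $\mathbb E(\mu(x)-\mu^n(x))^2=\mathbb Ev^n(x)\to0$ for every $x$, so the limit of the martingale is $\mu$. The last conclusion follows from $OC^n\le2\|\mu^n-\mu\|_\infty$. □

The condition in (b) cannot be weakened.

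**THEOREM 5.4.** *Let Assumption 5.0.1 hold, and let $k$ be monotone and violate (5.2). Suppose that the initial design is deterministic, with convex hull $G\ne\mathcal X$. Under the midpoint search that samples the best point of $M^n$, we have $\inf_nv^n(z)>0$ for every $z\in\mathcal X\setminus G$, and $\inf_n\mathbb E\,OC^n>0$.*

*Proof:* All decisions lie in $G$. Proposition 5.2 provides $h$ with $\|h\|=1$, $h=0$ on $G$, and $h(z)\ne0$. By Lemma 3.1, $v^n(z)\ge h(z)^2$.

Regard $\mu-\mu^0$ as a process on $\mathbb R^p$. Let $\xi$ be the standard normal variable in its closed linear span with $\mathrm{Cov}(\xi,\mu(x))=h(x)$. Then $\mu'=\mu-\xi h$ is independent of $\xi$, and the observations depend on $\mu$ only through $\mu'$. Hence $\mathbb E\mu(\hat x^n)=\mathbb E\mu'(\hat x^n)\le\mathbb E\max\mu'$.

The convex function $t\mapsto\max(\mu'+th)$ is bounded below, since $h=0$ on $G$, and is unbounded above. It is therefore not affine, and Jensen's inequality is strict. We obtain $\mathbb E\,OC^n\ge\mathbb E\max\mu-\mathbb E\max\mu'>0$. □

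## 6. Convergence with Estimated Parameters.

We turn to the second case of Section 4, in which $\mu^n$, $v^n$, and $\nu^n$ come from a squared exponential model with parameter $\theta^n\in\Theta$. The variance need no longer decrease, the mean need no longer be a martingale, and the space $H$ changes with $\alpha$. The convexity argument survives because composition with $T_b$ divides $\alpha$ by four, which leaves room for the estimates to move.

**PROPOSITION 6.1.** *Under either search, for any observations and any $\theta^n\in\Theta$, we have $\|v^n\|_\infty\to0$ along every quiet set.*

*Proof:* For the global search this is Corollary 4.3. For the midpoint search, suppose that it fails. Pass to a quiet subsequence along which $v^n(z_n)\ge\delta>0$, $z_n\to z$, and $\theta^n\to(\alpha,\beta,\lambda,\mu^0)$. All limits below are taken along this subsequence. By Corollary 4.3, $v^n(u)\to0$ for $u\in M$.

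Let $H_-$, $H_n$, and $H_+$ be the spaces for $(\alpha/2,\beta)$, $\theta^n$, and $(2\alpha,\beta)$. By (3.1) and (3.3), for large $n$ we have $H_-\subset H_n\subset H_+$, with uniformly bounded inclusion maps. Put $\mathcal V=\{h\in H_+:h=0\text{ on }M\}$.

The kernels satisfy $k_+(T_bx,T_bx')=k_-(x,x')$. So for $h\in\mathcal V$, the function $g=h\circ T_b$ lies in $H_-$, and its norm in $H_n$ is bounded. If $g$ vanishes on $A$, the argument of (5.3) gives $g\in\mathcal V$. Thus (5.1) holds, and Proposition 5.1 and analyticity give $\mathcal V=\{0\}$.

Choose $h_n\in H_n$ with $\|h_n\|_n\le1$ and $h_n(z_n)\ge\sqrt\delta$. These functions are bounded in $H_+$, and hence equicontinuous. Any weak limit point $h$ has $h(z)\ge\sqrt\delta$ and vanishes on $M$. This contradicts $\mathcal V=\{0\}$. □

To produce quiet sets, we must control the growth of the fitted mean.

### 6.1. Maximum Likelihood.

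Up to a constant, the log-likelihood of the first $n$ observations is

$$\ell_n(\theta)=-\tfrac12\log\det S-\tfrac12(\hat y-\mu^0\mathbf 1)^TS^{-1}(\hat y-\mu^0\mathbf 1).$$

This remains true for adaptive decisions, because the likelihood is the product of the one-step predictive densities.

**ASSUMPTION 6.1.1.** *The objective and the noise follow the squared exponential model with an unknown $\theta^\star\in\Theta$. The estimates $\theta^n\in\Theta$ are $\mathcal F^n$-measurable and satisfy $\ell_n(\theta^n)\ge\ell_n(\theta^\star)-o(\log n)$ almost surely.*

This covers maximum likelihood over $\Theta$, and maximum a posteriori estimation with a prior density bounded above and away from zero.

Write $\mu^n_\theta$ for the posterior mean under $\theta$, and $\varepsilon=(\varepsilon^1,\dots,\varepsilon^n)^T$. We separate the contribution of the noise by setting

$$L_n(\lambda)=-\frac n2\log\lambda-\frac{|\varepsilon|^2}{2\lambda},\qquad R_n(\theta)=\ell_n(\theta)-L_n(\lambda).$$

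**LEMMA 6.2.** *Under the model $\theta^\star$ and any sampling rule, almost surely,*

$$\sup_{\theta\in\Theta^+}\Big(|\nabla R_n(\theta)|+\sup_{x\in\mathcal X}|\nabla_\theta\mu^n_\theta(x)|\Big)\le n^{o(1)}.$$

*Proof:* See Appendix 8.1.

**PROPOSITION 6.3.** *Under Assumption 6.1.1, $\|\mu^n\|_\infty^2=o(\log n)$ almost surely.*

*Proof:* Let $\tilde\lambda=|\varepsilon|^2/n$. Then

$$L_n(\tilde\lambda)-L_n(\lambda)=\frac n2\Big(\frac{\tilde\lambda}{\lambda}-1-\log\frac{\tilde\lambda}{\lambda}\Big).$$

For large $n$, this lies between constant multiples of $n(\lambda-\tilde\lambda)^2$ on $\Theta^+$. By the law of the iterated logarithm, $n(\lambda^\star-\tilde\lambda)^2=O(\log\log n)$. Assumption 6.1.1 therefore gives

$$R_n(\theta^n)-R_n(\theta^\star)\ge cn(\lambda^n-\tilde\lambda)^2-o(\log n). \tag{6.1}$$

The left side is at most $n^{o(1)}$ by Lemma 6.2. Hence $|\lambda^n-\lambda^\star|\le n^{-1/3}$ for large $n$.

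Fix $\eta\in(0,1/3)$. Let $U_n$ be the set of $\theta$ with $\lambda=\lambda^\star$ whose other $p+2$ coordinates lie within $n^{-\eta}$ of those of $\theta^n$. For large $n$, it is contained in $\Theta^+$. By (6.1) and Lemma 6.2, uniformly on $U_n$,

$$\ell_n(\theta)-\ell_n(\theta^\star)=R_n(\theta)-R_n(\theta^\star)\ge-o(\log n),\qquad\|\mu^n_\theta-\mu^n\|_\infty\le1. \tag{6.2}$$

Let $\mathbb E_\theta$ denote expectation under the model $\theta$ with the same sampling rule. All these priors are shifted and rescaled versions of one Gaussian process on a fixed compact set. Fernique's theorem thus gives $c_0>0$ with $\sup_{\Theta^+}\mathbb E_\theta e^{c_0\|\mu\|_\infty^2}<\infty$. Define

$$Y_n=\int_{\Theta^+\cap\{\lambda=\lambda^\star\}}e^{\ell_n(\theta)-\ell_n(\theta^\star)}\,\mathbb E_\theta\big[e^{c_0\|\mu\|_\infty^2}\mid\mathcal F^n\big]\,d\theta,$$

where $d\theta$ is Lebesgue measure in $p+2$ coordinates. By change of measure, $Y_n$ is a nonnegative martingale under $\theta^\star$. It is therefore bounded almost surely.

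Restricting the integral to $U_n$ and using Jensen's inequality and (6.2), we get

$$\log Y_n\ge-(p+2)\eta\log n-o(\log n)+c_0\big((\|\mu^n\|_\infty-1)^+\big)^2.$$

Hence $\limsup\|\mu^n\|_\infty^2/\log n\le(p+2)\eta/c_0$. Now let $\eta\downarrow0$. □

**THEOREM 6.4.** *Under Assumption 6.1.1 and either search, the following hold almost surely.*

*(a) For each $\eta\in(0,1/2)$, $\|v^n\|_\infty\to0$ along the iterations at which $\nu^n(x^n)\le n^{-\eta}$.*

*(b) For each $\delta>0$, the number of $n\le N$ with $\|v^n\|_\infty\ge\delta$ is at most $N^{o(1)}$.*

*(c) If $\alpha$ is held at its true value, the fitted and true posterior variances tend to zero uniformly along all iterations.*

*Proof:* If $\nu^n(x^n)>n^{-\eta}$, then $\bar v^n(x^n)\ge cn^{-2\eta}$ by Proposition 4.2. By (4.1), this happens for at most $CN^{2\eta}(\log N)^{p+1}$ values of $n\le N$. The remaining iterations form an infinite set, which is quiet by Proposition 6.3. Proposition 6.1 gives (a), and letting $\eta\downarrow0$ in the count gives (b).

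With $\alpha$ fixed, the fitted and true norms $\|\cdot\|_n$ are equivalent, uniformly in $n$. The two variances are then comparable by Lemma 3.1. The true variance is nonincreasing, so (a) implies (c). □

The condition in (a) is observable, so the exceptional iterations can be avoided when deciding where to stop.

### 6.2. Objectives Not Drawn from the Prior.

In one dimension we need neither the prior nor the likelihood. If the variance fails to vanish, the design must concentrate near finitely many points, and this limits the growth of the fitted mean.

**ASSUMPTION 6.2.1.** *The set $\mathcal X$ is a compact interval of positive length, and $\mu$ is a fixed $C^\infty$ function. The noise satisfies $\mathbb E[\varepsilon^{n+1}\mid\mathcal F^n]=0$ and $\mathbb E[(\varepsilon^{n+1})^4\mid\mathcal F^n]\le C$. The estimates $\theta^n\in\Theta$ are $\mathcal F^n$-measurable and otherwise arbitrary.*

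**LEMMA 6.5.** *Under Assumption 6.2.1, $\|\mu^n\|_\infty^2=o(\log n)$ almost surely on the event that $\sum_iq(x^i)^2<\infty$ for some monic polynomial $q$ with all its roots in $\mathcal X$.*

*Proof:* See Appendix 8.2.

**THEOREM 6.6.** *Under Assumption 6.2.1 and either search, $\|v^n\|_\infty\to0$ almost surely.*

*Proof:* Consider a path on which this fails. Since $v^n\le\bar v^n$, Dini's theorem gives a point at which $\bar v^n$ has a positive limit. Taking a weak limit of the maximizers in Lemma 3.1, we obtain a nonzero $h\in\bar H$ with $\sum_ih(x^i)^2<\infty$.

The analytic function $h$ has finitely many zeros in $\mathcal X$. Let $q$ be the monic polynomial with these zeros, counted with multiplicity. Then $|q|\le C|h|$ on $\mathcal X$, so $\sum_iq(x^i)^2<\infty$. If $A$ is finite, take $q(x)=\prod_{a\in A}(x-a)$ instead.

There is a point $u$ with $q(u)\ne0$ that belongs to $M^n$ for all large $n$. This is clear for the global search. For the midpoint search, take a sampled point if $A$ is infinite, and the midpoint of two adjacent sampled points otherwise.

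By (3.4), the norm $\|q(x)e^{-\alpha x^2}\|_n$ is bounded uniformly in $n$ and $\theta$. Lemma 3.1 gives $\inf_nv^n(u)>0$, so by Corollary 4.3 there is no quiet set.

On the other hand, (4.1) and Proposition 4.2 show that $\nu^n(x^n)\le n^{-1/4}$ infinitely often. Outside a null event, Lemma 6.5 makes these iterations a quiet set, which is a contradiction. □

## 7. Conclusion and Future Work.

For a known squared exponential prior on a convex domain, a full-dimensional initial design and a comparison with midpoints suffice for the KGCP policy to find the maximum. Among monotone covariances, condition (5.2) determines whether this guarantee extends beyond the convex hull of the initial design. For a Matérn prior on a polytope, including the vertices in the initial design restores it.

With estimated parameters we have proved less. Our conclusions concern the variance, and we have not shown that the opportunity cost vanishes. When $p\ge2$ and $\alpha$ is estimated, we also have not excluded a sparse infinite set of exceptional iterations. These two questions remain open, as does the rate of convergence under the midpoint search.

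## 8. Appendix.

Constants in this appendix may depend on the sample path.

### 8.1. Proof of Lemma 6.2.

Write $\lesssim$ for an inequality that holds almost surely up to a factor $n^{o(1)}$, uniformly in $\theta\in\Theta^+$ and $x\in\mathcal X$. For coefficients $a_t$ attached to at most $n+1$ points $z_t\in\mathcal X$ with covariance matrix $K$, put

$$[a]^2=a^TKa+|a|^2/n.$$

We prove three estimates and then differentiate.

**8.1.1. The Covariance.** Let $\partial$ denote differentiation in $\beta$ or in some $\alpha_i$. By (3.3), $|\partial\rho|\le C(1+|\omega|^2)\rho$. Put $\hat a(\omega)=\sum_ta_te^{i\omega\cdot z_t}$, so that $a^TKa=\int|\hat a|^2\rho$ and $|\hat a|^2\le(n+1)|a|^2$.

Split $\int|\hat a|^2(1+|\omega|^2)\rho$ at $|\omega|=\log n$. The inner part is at most $(1+\log^2n)a^TKa$, and the outer part is at most $Cn|a|^2e^{-c\log^2n}$. The Cauchy–Schwarz inequality gives

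$$|a^T(\partial K)b|\lesssim[a][b]. \tag{8.1}$$

**8.1.2. The Objective.** We claim that, for $g=\mu$ and for $g=1$,

$$\Big|\sum_ta_tg(z_t)\Big|\lesssim[a]. \tag{8.2}$$

We may realize $\mu$ as a constant plus $\sum_j\xi_je_j$, using the basis (3.4) for $\theta^\star$ and independent standard normal $\xi_j$. Since $\sum_j2^{-|j|}\xi_j^2<\infty$ almost surely, the Cauchy–Schwarz inequality shows that $\mu$ extends to an entire function bounded by $Ce^{C|z|^2}$ on $\mathbb C^p$.

A bound of the same form holds for $g(z)e^{\sum_i\alpha_iz_i^2}=\sum_jc_jz^j$, uniformly on $\Theta^+$. Cauchy's estimate with radii $\sqrt{j_i}$ gives $|c_j|\le C^{|j|+1}/\sqrt{j!}$.

Let $h(x)=e^{-\sum_i\alpha_ix_i^2}\sum_{|j|\le m}c_jx^j$. By (3.4) and the inequality $j!\ge|j|!/p^{|j|}$,

$$\|h\|\le C^{m+1},\qquad\|g-h\|_\infty\le C^{m+1}/\sqrt{m!},$$

where the first norm is that of the model $\theta$. With $m=\lceil\log n/\sqrt{\log\log n}\,\rceil$, we get $\|h\|\lesssim1$ and, for large $n$, $\|g-h\|_\infty\le1/n$. The left side of (8.2) is then at most $\|h\|\sqrt{a^TKa}+\sqrt{n+1}\,|a|/n$, which proves the claim.

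**8.1.3. The Noise.** From now on, $K$ and $S$ are the matrices of the design. We claim that

$$\mathrm{tr}(KS^{-1})\lesssim1,\qquad\varepsilon^TKS^{-1}\varepsilon\lesssim1. \tag{8.3}$$

Choose a constant multiple $k^\dagger$ of $\bar k$ such that $K/\lambda\preceq K^\dagger/\lambda^\star$ on $\Theta^+$. Then $KS^{-1}\preceq P$, where $P=I-(I+K^\dagger/\lambda^\star)^{-1}$. Put $\gamma_n=\log\det(I+K^\dagger/\lambda^\star)$. By (4.1) for this model, $\mathrm{tr}\,P\le\gamma_n\lesssim1$.

For fixed $f$, the process $\exp\big(\sum_{i<n}(\varepsilon^{i+1}f(x^i)-f(x^i)^2/2)/\lambda^\star\big)$ is a martingale in the filtration $\sigma(\mu)\vee\mathcal F^n$. Averaging over a centered Gaussian process $f$ with covariance $k^\dagger$ gives the nonnegative martingale $\exp\big(\varepsilon^TP\varepsilon/(2\lambda^\star)-\gamma_n/2\big)$. It is bounded almost surely, which proves (8.3).

**8.1.4. The Derivatives.** Let $g$ now be the vector of values of $\mu-\mu^0$ on the design, and let $a=S^{-1}(g+\varepsilon)$. For $b=S^{-1}g$, estimate (8.2) gives $b^TSb=b^Tg\lesssim\sqrt{b^TSb}$, so $b^TSb\lesssim1$. Also, $[S^{-1}\varepsilon]\lesssim1$ by (8.3) and $|\varepsilon|^2=O(n)$. Hence $[a]\lesssim1$.

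The derivatives of $R_n$ in $\alpha_i$, $\beta$, and $\mu^0$ are

$$2\,\partial R_n=a^T(\partial K)a-\mathrm{tr}(S^{-1}\partial K),\qquad\partial_{\mu^0}R_n=\mathbf 1^Ta.$$

Applying (8.1) to the columns of $S^{-1/2}$ gives $|\mathrm{tr}(S^{-1}\partial K)|\lesssim\mathrm{tr}(KS^{-1})+1$. So both derivatives are $\lesssim1$ in absolute value, by (8.1)–(8.3).

For the derivative in $\lambda$, put $d=\lambda a-\varepsilon$. Then

$$2\,\partial_\lambda R_n=\mathrm{tr}(KS^{-1})/\lambda+(2\lambda a^Td-|d|^2)/\lambda^2.$$

The identity $d=g-Ka$ gives $|a^Td|\lesssim1$, and the identity $d=\lambda b-KS^{-1}\varepsilon$ gives $|d|\lesssim1$. Thus $|\nabla R_n|\lesssim1$.

Finally, $\mu^n_\theta(x)=\mu^0+\mathbf k(x)^Ta$. Let $K_x$ be the covariance matrix of the design with $x$ appended, and let $u=(-w(x),1)$. Then $[u]\le C$, because $u^TK_xu\le\beta$ and $\lambda|w(x)|^2\le\beta$. Differentiation gives

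$$\partial\mu^n_\theta(x)=u^T(\partial K_x)(a,0),\qquad\partial_{\mu^0}\mu^n_\theta(x)=u^T\mathbf 1,\qquad\partial_\lambda\mu^n_\theta(x)=-\mathbf k(x)^TS^{-1}a.$$

The first two are $\lesssim1$ in absolute value by (8.1) and (8.2). The square of the third is at most $\beta a^TS^{-1}KS^{-1}a\le\beta[a]^2/\lambda^2\lesssim1$. □

### 8.2. Proof of Lemma 6.5.

Let $q$ have degree $m$. For $g\in C^m(\mathcal X)$, let $\pi$ be the Hermite interpolant of $g(x)e^{\alpha x^2}$ at the roots of $q$, and set $h=\pi e^{-\alpha x^2}$. By (3.4) and the interpolation error formula, $\|h\|\le C\|g\|_{C^m}$ and $|g-h|\le C\|g\|_{C^m}|q|$ on $\mathcal X$. The weights $w=w(x)$ satisfy $w^TKw+\lambda|w|^2\le\beta$, and $\sum_iq(x^i)^2<\infty$. Therefore, uniformly in $n$, $\theta$, and $x$,

$$\Big|\sum_{i<n}w_ig(x^i)\Big|\le C\|g\|_{C^m}. \tag{8.4}$$

Let $a=\bar S^{-1}\varepsilon$, and let $f^n=\sum_{i<n}a_i\bar k(\cdot,x^i)$ be the fit of the fixed barred model to the noise. Then $\varepsilon^{i+1}=\bar\lambda a_i+f^n(x^i)$. The function $r=\Sigma^n(\cdot,x)$ has $r(x^i)=\lambda w_i$ and $\|r\|_{\bar H}\le\sqrt\beta$, by Lemma 3.1. So

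$$w^T\varepsilon=(\bar\lambda/\lambda)\langle r,f^n\rangle_{\bar H}+\sum_iw_if^n(x^i).$$

The norm of $\bar H$ dominates a multiple of the $C^m$ norm. Applying (8.4) to $f^n$ and to $\mu-\mu^0$ gives

$$\|\mu^n\|_\infty\le C(1+\|f^n\|_{\bar H}). \tag{8.5}$$

It remains to bound $f^n$. The functions in $\bar H$ that vanish at the roots of $q$, with multiplicity, form a closed subspace of codimension at most $m$. On it, $|h(x)|\le C\|h\|_{\bar H}|q(x)|$. Splitting $\bar H$ orthogonally gives $\bar K=K_1+K_2$, where both matrices are positive semidefinite, $K_1$ has rank at most $m$, and $\mathrm{tr}\,K_2\le C$. Writing $v_i=\bar v^i(x^i)$, we obtain

$$\mathrm{tr}(\bar K\bar S^{-1})\le C,\qquad\sum_{i<n}v_i\le C\log\det(I+\bar K/\bar\lambda)=O(\log n). \tag{8.6}$$

Put $b_i=f^i(x^i)$ and $g_i=\bar\Sigma^i(\cdot,x^i)/(\bar\lambda+v_i)$. The recursive updating equations are

$$f^{i+1}=f^i+g_i(\varepsilon^{i+1}-b_i),\qquad\bar\Sigma^i-\bar\Sigma^{i+1}=(\bar\lambda+v_i)\,g_i\otimes g_i.$$

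Summing the second equation and taking traces in $\bar H$ gives $\sum_{i<n}(\bar\lambda+v_i)\|g_i\|_{\bar H}^2=\mathrm{tr}(\bar K\bar S^{-1})$. So $\sum_i\|g_i\|_{\bar H}^2<\infty$, and the martingale $\sum_ig_i\varepsilon^{i+1}$ converges in $\bar H$ almost surely on our event.

The Cholesky factorization of $\bar S$ gives $\sum_{i<n}(\varepsilon^{i+1}-b_i)^2/(\bar\lambda+v_i)=\varepsilon^T\bar S^{-1}\varepsilon\le|\varepsilon|^2/\bar\lambda$. Rearranging,

$$\sum_{i<n}\frac{b_i^2}{\bar\lambda+v_i}\le2\sum_{i<n}\frac{b_i\varepsilon^{i+1}}{\bar\lambda+v_i}+\frac1{\bar\lambda^2}\sum_{i<n}v_i(\varepsilon^{i+1})^2.$$

By the strong law for martingales, the first sum on the right is $o(\sum_{i<n}b_i^2)+O(1)$. By the same law and the fourth moment bound, the second is $O(1+\sum_{i<n}v_i)$. None of these martingales depends on $q$, so a single null event suffices. With (8.6), we get $\sum_{i<n}b_i^2=O(\log n)$.

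For each fixed $j$, the Cauchy–Schwarz inequality now yields

$$\limsup_{n\to\infty}\frac{\|f^n\|_{\bar H}}{\sqrt{\log n}}\le C\Big(\sum_{i\ge j}\|g_i\|_{\bar H}^2\Big)^{1/2}.$$

Letting $j\to\infty$ and using (8.5) completes the proof. □
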